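# Confidence Cycles: The Cost of Weighting Gradients Before Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

signADAM++ multiplies each gradient by a confidence function and then takes a moving average. We ask which confidence functions can be placed before the average without harming it. In a broad monotone class, which includes signs, dead zones, clipping and normalization, only the constant ones can. Constant confidence permits a learning rate of order $1/L$ for every momentum $\beta$. Every other bounded confidence reduces this to $\Theta((1-\beta)/L)$, even on planar objectives with condition number arbitrarily close to one. In particular, the confidence factor needed to guarantee that signADAM++ stops is $\Theta(L\delta/(1-\beta))$.

Changing the momentum rule does not restore acceleration. Every stationary linear method of fixed order that is faster than gradient descent by a large enough constant factor has a cycle on a smooth strongly convex function once its gradients are norm-clipped. This includes Nesterov's method.

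## 1 Introduction

Wang et al. [1] proposed to weight a gradient $g$ by a confidence function before it enters the momentum. Write $\Phi(g)=F_{conf}(g)\odot g$, with the learning rate $\delta$ factored out. With exact gradients, their method is

$$m_{k+1}=\beta m_k+(1-\beta)\Phi(\nabla f(\theta_k)),\qquad \theta_{k+1}=\theta_k-\delta m_{k+1}. \tag{1}$$

In signADAM++, $\Phi$ applies $\phi_\alpha(t)=\operatorname{sign}(t)\mathbf 1\{|t|>\alpha\}$ to each coordinate. The case $\alpha=0$ is signADAM with its second moment replaced by its limit. Clipping a gradient and passing it to a momentum optimizer also has the form (1).

Wang et al. point out that their confidence acts before the average, whereas that of SIGNUM [2] acts after it. They also invite the design of new confidence functions. This raises our question: **which confidence functions can go first at no cost?** We show that only constants can, and we determine the order of the cost for the others.

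Section 2 reviews earlier work. Section 3 explains the mechanism and fixes the setting, and Section 4 sets up the construction. Section 5 states the results, which are proved in the appendices.

## 2 Related Work

### 2.1 Nonlinear Gradient Maps with Momentum

Oikonomidis, Quan and Patrinos [3] study (1) under generalized smoothness. They give sufficient conditions for convergence, which restrict the momentum or the learning rate. Patitucci and Mokhtari [4] favor normalizing first because it reduces the variance of the update. For the opposite order, Chen et al. [5] give a Lyapunov function that covers general monotone maps. We know of no earlier obstruction that applies to every nonlinear map in such a class.

### 2.2 Cycles and Limits on Acceleration

Lessard, Recht and Packard [6] found a cycle of the heavy-ball method. Goujaud, Taylor and Dieuleveut [7] used cycles to show that no tuning of it accelerates, and Hernanz [8] determined its best rate constant. Those results concern one method with raw gradients, and Nesterov's method escapes them.

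Lessard and Seiler [9] showed that no linear time-invariant method has a better certified rate than gradient descent over all sector-bounded gradients. In our setting the objective must be strongly convex and the nonlinearity is fixed in advance. We also exhibit actual orbits. Accelerated clipped methods such as [10] use weights and clipping levels that depend on the iteration, so they lie outside our class.

### 2.3 What We Do

1. We find the order of the largest safe learning rate for every bounded confidence function in our class (Theorem 1). Our cycles occur at learning rates where the ordinary heavy ball converges globally.
2. We find the order of the threshold at which signADAM++ stops learning, using its own initialization $m_0=0$ (Theorem 2).
3. We show that norm clipping rules out acceleration for all stationary linear methods of bounded order (Theorem 3).

We borrow several ideas. Prescribing a cycle and then interpolating an objective follows [7]. An extra coordinate is used to obtain a start from rest in [8], where it is credited to Pasechniuk-Vilensky. Reading a convergence rate as a set of values omitted by a transfer function is the gain-margin viewpoint of [11]. The positive parts of Theorem 1 adapt the auxiliary sequence of [12] and the Lyapunov function of [5].

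## 3 MOTIVATION

### 3.1 How Quadratics Hide the Problem

Put $g_k=\nabla f(\theta_k)$, $\varrho=\beta/(1-\beta)$ and $z_k=\theta_k-\delta\varrho m_k$. Then $z_{k+1}=z_k-\delta\Phi(g_k)$. If $f$ is quadratic, we also have, with $\theta_{-1}=\theta_0+\delta m_0$,

$$g_k=\beta g_{k-1}+(1-\beta)\nabla f(z_k). \tag{2}$$

So $z_k$ follows the method that averages first and applies $\Phi$ afterwards. On quadratics the two orders are one algorithm in different variables. This agrees with the similarity between signADAM and SIGNUM observed in [1].

### 3.2 Mechanical Perspective

Heuristically, (1) with $\beta$ near one describes a lightly damped particle, $\ddot x+\gamma\dot x=-\Phi(\nabla f(x))$. The gradient does no work around a loop, but the weighted gradient can. If it supplies as much energy as friction removes, the motion continues forever.

### 3.3 The Framework

Throughout, $|\cdot|$ is the Euclidean norm and $0<\varepsilon<1$.

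**Assumption 1 (Monotone profile).** The function $\phi:\mathbb R\to\mathbb R$ is odd, nondecreasing, and $C^\infty$ outside a finite symmetric set $S$. The map $\Phi$ is either *coordinatewise*, $\Phi(g)_i=\phi(g_i)$, or *radial*, $\Phi(g)=\phi(|g|)g/|g|$ with $\Phi(0)=0$. In the radial case $\phi$ is continuous on $(0,\infty)$.

**Assumption 2 (Non-constant confidence).** The confidence $\phi(t)/t$ is not constant on $(0,\infty)\setminus S$.

Let $\bar F=\sup_{t>0}\phi(t)/t$. Let $\mathcal F_\varepsilon(\ell)$ be the set of $f$ for which $\nabla f-\ell\,\mathrm{id}$ is $\varepsilon\ell$-Lipschitz. These functions are $(1-\varepsilon)\ell$-strongly convex and $(1+\varepsilon)\ell$-smooth.

A learning rate is *safe* for a class of objectives if $\Phi(\nabla f(\theta_k))\to0$ for every $f$ in the class and every initial state. A *cycle* is a non-constant periodic orbit. Its existence rules out safety.

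More generally, a *linear method of order $r$* is a recursion

$$\sum_{j=0}^r a_j\theta_{k-j}+\sum_{j=1}^r b_j\Phi(\nabla f(\theta_{k-j}))=0, \tag{3}$$

where the real polynomials $A(z)=\sum a_jz^j$ and $B(z)=\sum b_jz^j$ satisfy $A(0)=1$ and $A(1)=B(0)=0$.

The method has *gap* $\sigma\in(0,1)$ on $[\mu,L]$ if $A+\lambda B$ has no zero in $|z|<1/(1-\sigma)$ for any $\lambda\in[\mu,L]$. This says that, with raw gradients, its asymptotic rate on quadratics with spectrum in $[\mu,L]$ is at most $1-\sigma$. With $\kappa=L/\mu$, gradient descent has a gap of order $1/\kappa$, and Nesterov's method has one of order $1/\sqrt\kappa$.

A *sum of moving averages* is the special case $\theta_{k+1}=\theta_k-\sum_{i=1}^{r-1}\delta_i m^{(i)}_{k+1}$. Here $\delta_i\ge0$, and $m^{(i)}$ is updated as in (1) with a decay $\beta_i\in[0,1)$. Then

$$A(z)=(1-z)\prod_i(1-\beta_iz),\qquad \frac{B(z)}{A(z)}=\frac z{1-z}\sum_i\frac{\delta_i(1-\beta_i)}{1-\beta_iz}. \tag{4}$$

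Nesterov's method, written at its query points, has this form with decays $0$ and $\beta$.

## 4 CONFIDENCE CYCLES

Let Assumptions 1 and 2 hold. We start from a planar solution of the frictionless equation $\ddot u=-\Phi(u)$.

**Coordinatewise case.** Choose $R>0$ beyond $S$ such that $\phi(t)/t$ is not constant on $(0,R)\setminus S$. Then $\phi(R)>0$. Let $y$ descend from $y(0)=R$ to $-R$ according to $\dot y^2=2\int_y^R\phi$. This takes a finite time $T$. Extend $y$ to an even $2T$-periodic function and put $u(t)=(y(t),y(t-T/2))$.

**Radial case.** Choose $R\in(0,\infty)\setminus S$ at which $\phi(t)/t$ has nonzero derivative. Then $\phi(R)>0$ and $\phi'(R)\neq\phi(R)/R$. Put $T=\pi\sqrt{R/\phi(R)}$ and $u(t)=R(\cos(\pi t/T),\sin(\pi t/T))$.

In both cases $\dot u$ is Lipschitz and never zero. The loop is *antiperiodic*, meaning $u(t+T)=-u(t)$. It also satisfies $u(-t)=Ju(t)$, where $J=\operatorname{diag}(1,-1)$.

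The loop is injective modulo $2T$. Indeed, its first coordinate determines $t$ up to sign, and its second is odd and vanishes only at multiples of $T$. Hence $u$ avoids the origin, and for some $c_0>0$,

$$|u(t)-u(t')|\ge2c_0|t-t'|\qquad\text{whenever }|t-t'|\le T. \tag{5}$$

Call a time $t$ *regular* if no coordinate of $u(t)$ lies in $S$. In the radial case, call all times regular. Each period contains only finitely many irregular times. A *test function* is a smooth antiperiodic map into $\mathbb R^2$ whose support consists of regular times.

A bounded measurable antiperiodic function $s$ has the unique antiperiodic primitive $\mathcal Is(t)=\frac12\int_{t-T}^t s$. For an antiperiodic path of gradients $g$, define

$$V[g]=-\mathcal I\Phi(g),\qquad W(g)=\int_0^{2T}\langle g,V[g]\rangle\,dt .$$

Thus $V[g]$ is the velocity that these gradients produce without friction, and $W(g)$ is their circulation along the resulting loop. In particular $V[u]=\dot u$. Gradients of a function must have zero circulation. We will show that $W$ takes both signs near $u$, so that a zero survives small changes in the dynamics.

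## 5 CONVERGENCE ANALYSIS

**Theorem 1 (Safe learning rates).** *Suppose Assumption 1 holds.*

*(i) If $\delta L\bar F<2(1-\beta)/(1+\beta)$, then $\delta$ is safe for all $L$-smooth functions that are bounded below.*

*(ii) If $\delta L\bar F<2$, then $\delta$ is safe for the quadratics among them.*

*(iii) Suppose Assumption 2 also holds. There is $C=C(\Phi,\varepsilon)$ such that, whenever*

$$C(1-\beta)\le\delta\ell\le\frac1{C(1-\beta)},$$

*method (1) has a cycle on some $f\in\mathcal F_\varepsilon(\ell)$ on $\mathbb R^2$.*

Let $1-\beta\le1/C$ and $\delta L\ge2C(1-\beta)$. Taking $\ell=C(1-\beta)/\delta\le L/2$ in (iii) shows that $\delta$ is unsafe for $L$-smooth strongly convex functions. So for every bounded non-constant confidence, the supremum of the safe learning rates is $\Theta((1-\beta)/L)$ as $\beta\to1$.

For constant confidence, (1) is the ordinary heavy ball. There $\delta L\bar F<2$ is safe for all $L$-smooth functions bounded below, for every $\beta\in[0,1)$ [13].

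For signADAM++ we have $\bar F=1/\alpha$, and $\Phi$ takes finitely many values. By (i), if $\alpha>\frac{1+\beta}{2(1-\beta)}L\delta$, then $\|\nabla f(\theta_k)\|_\infty\le\alpha$ for all large $k$, so learning stops. On quadratics $\alpha>L\delta/2$ suffices. The next theorem shows that the larger threshold is needed in general.

**Theorem 2 (signADAM++ from rest).** *For every $\varepsilon$ there is $c>0$ with the following property. Let $\delta,\ell>0$, $0<1-\beta\le c$ and $0\le\alpha\le c\ell\delta/(1-\beta)$. Then there are $f\in\mathcal F_\varepsilon(\ell)$ on $\mathbb R^3$ and $\theta_0$ such that signADAM++ with $m_0=0$ satisfies*

$$\liminf_{k\to\infty}\|\nabla f(\theta_k)\|_\infty\ge\frac{2c\,\ell\delta}{1-\beta}.$$

For $\alpha=0$, inequality (9) below bounds the long-run average of $\|\nabla f(\theta_k)\|_1$ by $dL\delta/(1-\beta)$ in dimension $d$. So the error floor has exact order $(1-\beta)^{-1}$ in the momentum. The bound in [1] carries the factor $(1-\beta)^{-2}$.

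**Theorem 3 (No acceleration).** *Suppose Assumptions 1 and 2 hold. There is $C=C(\Phi,\varepsilon,r)$ with the following property. Let a linear method of order $r$ have gap $\sigma\ge C\mu/L$ on $[\mu,L]$. Assume that*

*(a) $\Phi$ is radial, or $\phi$ is $C^\infty$; or*

*(b) the method is a sum of moving averages.*

*Then the method has a cycle on a $\mu$-strongly convex, $L$-smooth function on $\mathbb R^2$. This function lies in $\mathcal F_\varepsilon(\ell)$ for some $\ell$.*

Norm clipping is radial and equals the identity near zero, so the gap also describes the local rate of the clipped method. Hence a norm-clipped method of order $r$ that converges globally on this class has local rate no better than $1-O_r(1/\kappa)$ on some quadratic. This order is attained by clipped gradient descent with $\delta=1/L$, which is safe by Theorem 1(i).

The constructions rest on three lemmas, in which Assumptions 1 and 2 are in force.

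**Lemma 1.** *For every $\xi>0$ there are test functions $\psi_0,\psi_1$ such that the paths $g_\eta=u+(1-\eta)\psi_0+\eta\psi_1$, $\eta\in[0,1]$, have the following properties.*

1. *$W(g_0)W(g_1)<0$.*
2. *$|g_\eta-u|$, $|\dot g_\eta-\dot u|$ and $|V[g_\eta]-\dot u|$ are everywhere at most $\xi$.*
3. *For $t$ in the support of $\psi_0$ or $\psi_1$, the map $\Phi$ is smooth near the segment from $u(t)$ to $g_\eta(t)$.*

By property 3, $\Phi(g_\eta(t))-\Phi(u(t))$ is smooth in $(\eta,t)$. So $\Phi(g_\eta(t))$ is continuous in $\eta$, and its variation over a period is bounded uniformly in $\eta$.

From now on $N$ is a positive integer, $h=T/N$ and $t_k=t_0+kh$, with an arbitrary offset $t_0$.

**Lemma 2.** *Given $\varepsilon$, fix the family of Lemma 1 with $\xi\le\frac12\min|u|$ sufficiently small. There is $\tau>0$ with the following property. Let $h\le\tau$, and let $x_k^\eta\in\mathbb R^2$ be $2N$-periodic in $k$ and continuous in $\eta$, with*

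$$\left|\frac{x^\eta_{k+1}-x^\eta_k}{h}-V[g_\eta](t_k)\right|\le\tau\qquad\text{for all }k,\eta. \tag{6}$$

*Then for some $\eta$ the $2N$ points $x_k^\eta$ are distinct, and some $\hat f\in\mathcal F_\varepsilon(1)$ satisfies $\nabla\hat f(x_k^\eta)=g_\eta(t_k)$ for all $k$.*

We use Lemma 2 as follows. Feed the inputs $s_k=\Phi(g_\eta(t_k))$ to the linear part of a method, take a periodic response $\theta_k$, and put $x_k=\ell\theta_k$. If (6) holds, then for some $\eta$ this response is a true cycle on $f(\theta)=\hat f(\ell\theta)/\ell$, which lies in $\mathcal F_\varepsilon(\ell)$.

**Lemma 3.** *Put $\gamma=(1-\beta)/h$ and $\Lambda=\ell\delta(1-\beta)/h^2$. With the inputs $s_k$, recursion (1) has a $2N$-periodic response, continuous in $\eta$, for which $|m_k|\le T\gamma\max_j|s_j|$ and*

$$\frac{x_{k+1}-x_k}{h}=\Lambda\big(V[g_\eta](t_k)+O(\gamma+h)\big),\qquad \frac{|x_{k+1}-x_k|}{h}=O(\Lambda/\gamma). \tag{7}$$

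*The constants depend only on the size and variation of $\Phi(g_\eta)$.*

## 6 CONCLUSIONS

Within our class, a confidence function can precede momentum at no cost only if it is constant. Any other bounded choice shrinks the safe learning rate by a factor of order $1-\beta$. The loss is invisible on quadratics, yet it appears arbitrarily close to them. With norm clipping, no stationary linear method of bounded order combines global convergence with acceleration.

These are worst-case results for exact gradients. The constants are not explicit, so we make no claim about a particular value such as $\beta=0.9$. Theorems 1 and 3 allow an arbitrary initial state, as in [7], and only Theorem 2 starts from rest. Methods whose order grows with $\kappa$ remain open.

## APPENDIX A: Proof of Lemma 1

Suppose that for every pair of test functions $a,b$, the function $W(u+\lambda a+\lambda'b)$ vanishes for all small $(\lambda,\lambda')$. At regular times put $P(t)=D\Phi(u(t))$, which is a symmetric matrix.

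Integration by parts shows that $\mathcal I$ is skew-adjoint. So the derivative in $\lambda$ at zero is $\int_0^{2T}\langle a,\dot u+P\,\mathcal Iu\rangle$. Therefore

$$\dot u+P\,\mathcal Iu=0\qquad\text{at all regular times}. \tag{8}$$

Next let $a,b$ vanish near $0$ and $T$, and let the support of $a$ lie to the left of that of $b$ within $(0,T)$. On this interval $\mathcal Is(t)=\frac12\int_0^T\operatorname{sign}(t-t')s(t')\,dt'$. Since the supports are disjoint, the mixed derivative at zero is

$$-\int_0^{2T}\big(\langle a,\mathcal I(Pb)\rangle+\langle b,\mathcal I(Pa)\rangle\big)=\int_0^T\!\!\int_0^T\big\langle a(t),(P(t')-P(t))\,b(t')\big\rangle\,dt\,dt' .$$

It vanishes for all such $a,b$, so $P$ is one constant matrix on the regular times of $(0,T)$. Differentiating (8) gives $\Phi(u)=Pu$ there. In the coordinatewise case, this makes $\phi(t)/t$ constant on $(0,R)\setminus S$. In the radial case, it gives $\phi(R)/R=\phi'(R)$. Both contradict the choice of $R$.

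Hence, for some fixed $a,b$, there are arbitrarily small $(\lambda,\lambda')$ such that $\psi_0=\lambda a+\lambda'b$ satisfies $W(u+\psi_0)\ne0$. Put $\psi_1(t)=J\psi_0(-t)$, so that $g_1(t)=Jg_0(-t)$. Since $\Phi$ commutes with $J$, we get $V[g_1](t)=-JV[g_0](-t)$, and so $W(g_1)=-W(g_0)$. This is property 1.

The supports lie in a fixed set of regular times that is compact modulo $2T$. So properties 2 and 3 hold when $(\lambda,\lambda')$ is small enough. ∎

## APPENDIX B: Proofs of Lemmas 2 and 3

We use the Whitney–Glaeser extension theorem [14]. *Let $E\subset\mathbb R^d$ be closed. Suppose $q:E\to\mathbb R$ and $e:E\to\mathbb R^d$ satisfy*

$$|e(x)-e(x')|\le M|x-x'|,\qquad |q(x)-q(x')-\langle e(x'),x-x'\rangle|\le M|x-x'|^2$$

*for all $x,x'\in E$. Then $q$ extends to a function on $\mathbb R^d$ whose gradient equals $e$ on $E$ and is $C_dM$-Lipschitz.*

**Proof of Lemma 2.** Write $p_k=g_\eta(t_k)$ and consider

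$$W_N(\eta)=\sum_{k=0}^{2N-1}\Big\langle\frac{p_k+p_{k+1}}2,\;x^\eta_{k+1}-x^\eta_k\Big\rangle .$$

This is continuous in $\eta$. Both $g_\eta$ and $V[g_\eta]$ are uniformly Lipschitz, so (6) gives $W_N(\eta)=W(g_\eta)+O(\tau)$. For small $\tau$, property 1 and the intermediate value theorem give an $\eta$ with $W_N(\eta)=0$. Fix it.

Put $e_k=p_k-x_k$. The sum $\sum_k\langle x_k+x_{k+1},x_{k+1}-x_k\rangle$ over a period is zero. Hence there is a $2N$-periodic sequence $q_k$ with

$$q_{k+1}-q_k=\tfrac12\langle e_k+e_{k+1},x_{k+1}-x_k\rangle .$$

For small $\tau$, (6) and property 2 show that $x_{k+1}-x_k$ is within $2\xi h$ of $u(t_{k+1})-u(t_k)$. Thus $|e_{k+1}-e_k|\le3\xi h$. Let $\xi\le c_0/2$, $|i-j|\le N$ and $D=h|i-j|$. Summing along the arc and using (5) gives

$$|x_i-x_j|\ge c_0D,\qquad|e_i-e_j|\le3\xi D,$$

$$|q_i-q_j-\langle e_j,x_i-x_j\rangle|\le3\xi(\max|\dot u|+2\xi)D^2 .$$

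So the points are distinct, and the extension theorem applies with $M=O(\xi)$, where the constant depends only on $u$. For small $\xi$, the function $\hat f(x)=|x|^2/2+q(x)$ has the required properties. ∎

**Proof of Lemma 3.** Since $s_{k+N}=-s_k$, the momentum recursion is solved by

$$m_{k+1}=\frac{1-\beta}{1+\beta^N}\sum_{j=0}^{N-1}\beta^js_{k-j}.$$

The bound on $m_k$ follows from $N(1-\beta)=T\gamma$. This sequence sums to zero over $2N$ steps, so the response with $x_0=0$ is periodic. It satisfies

$$\frac{x_{k+1}-x_k}h=-\frac{\Lambda h}{1+\beta^N}\sum_{j=0}^{N-1}\beta^js_{k-j}.$$

For $j\le N$ we have $0\le1-\beta^j\le T\gamma$. By bounded variation, the Riemann sum $-\frac h2\sum_{j<N}s_{k-j}$ equals $V[g_\eta](t_k)+O(h)$. This proves the first estimate in (7). The second follows from $h\sum_j\beta^j\le1/\gamma$. ∎

## APPENDIX C: Proof of Theorem 1

For (i) and (ii), use the notation of Section 3.1 and put $s_k=\Phi(g_k)$. Smoothness gives

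$$f(z_{k+1})\le f(z_k)-\delta\langle g_k,s_k\rangle+\delta\langle g_k-\nabla f(z_k),s_k\rangle+\tfrac12L\delta^2|s_k|^2 .$$

**(i)** The third term is at most $\frac12L\delta^2\varrho(|m_k|^2+|s_k|^2)$. Convexity of $|\cdot|^2$ gives $\sum_{k<n}|m_k|^2\le|m_0|^2/(1-\beta)+\sum_{k<n}|s_k|^2$. Since $f$ is bounded below, summing yields

$$\sum_{k<n}\langle g_k,s_k\rangle\le\text{const}+\frac{L\delta}2\cdot\frac{1+\beta}{1-\beta}\sum_{k<n}|s_k|^2, \tag{9}$$

with a constant independent of $n$. As $\langle g_k,s_k\rangle\ge|s_k|^2/\bar F$, we obtain $\sum_k|s_k|^2<\infty$.

**(ii)** The map $\Phi$ is a subgradient of a convex function $K\ge0$, namely $K(g)=\sum_i\int_0^{g_i}\phi$ or $K(g)=\int_0^{|g|}\phi$. By (2), the third term is

$$\delta\varrho\langle g_{k-1}-g_k,s_k\rangle\le\delta\varrho\big(K(g_{k-1})-K(g_k)\big).$$

This telescopes, so (9) holds without the factor $(1+\beta)/(1-\beta)$.

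**(iii)** Put $h_*=\sqrt{\ell\delta(1-\beta)}$ and $N=\lceil T/h_*\rceil$. The hypothesis says that $h_*$ and $(1-\beta)/h_*$ are at most $C^{-1/2}$. Hence $h$, $\gamma$ and $\Lambda-1$ are all $O(C^{-1/2})$. For large $C$, Lemma 3 gives (6), and Lemma 2 gives the cycle. ∎

## APPENDIX D: Proof of Theorem 2

Take the loop $u$ and the family of Lemma 2 for coordinatewise $\phi=\operatorname{sign}$ and tolerance $\varepsilon/2$. We will choose $\gamma_0$ small and then $c$ small. The constants in $O(\cdot)$ depend on neither.

**Scaling.** Let $N=\lfloor\gamma_0T/(1-\beta)\rfloor$, so that $\gamma=(1-\beta)/h\in[\gamma_0/2,\gamma_0]$. Put $\Gamma=\gamma^2\ell\delta/(1-\beta)$. We seek $f$ in the form $f(\theta)=(\Gamma^2/\ell)\hat f(\ell\theta/\Gamma)$ with $\hat f\in\mathcal F_\varepsilon(1)$.

In the variable $\ell\theta/\Gamma$, the method is signADAM++ on $\hat f$ with learning rate $\hat\delta=h/\gamma$ and threshold $\hat\alpha=\alpha/\Gamma$. Let $\hat\Phi$ be its gradient map. We have $\hat\delta(1-\beta)=h^2$, and both $h$ and $\hat\alpha$ tend to zero with $c$.

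**A planar cycle.** For small $\hat\alpha$, property 3 gives $\hat\Phi(g_\eta(t))=\hat\Phi(u(t))$ for all $\eta$ and $t$. This differs from $\operatorname{sign}u(t)$ only on intervals of total length $O(\hat\alpha)$ per period. So the computation of Lemma 3 gives (6) with error $O(\gamma+h+\hat\alpha)$.

Lemma 2 now yields a cycle $(x_k,m_k)$ on some planar $f_2\in\mathcal F_{\varepsilon/2}(1)$, with gradients $p_k=g_\eta(t_k)$. We take the offset $t_0$ so that no coordinate of any $u(t_k)$ equals $\pm\hat\alpha$. Then $\hat\Phi$ is constant near each $p_k$.

**A path from rest.** Choose $k_0$ with $\beta^{k_0}\le1/2$. Let $\chi_k$ equal $0$ up to time $k_0$, rise linearly to $1$ at time $k_0+N$, and stay at $1$ afterwards. Let $(\tilde x_k,\tilde m_k)$ be the response to the inputs $\hat\Phi(\chi_kp_k)$ with $\tilde m_0=0$.

After time $k_0+N$, the difference $\tilde m_k-m_k$ is multiplied by $\beta$ at each step. So we can choose $\tilde x_0$ such that $\tilde x_k-x_k\to0$. Up to time $k_0+N$ we have $|\tilde m_k|\le\sqrt2\,T\gamma$, and $m_k$ always satisfies the same bound. Hence $\tilde m_k=O(\gamma)$ and $|\tilde x_{k+1}-\tilde x_k|=O(h)$ for all $k$.

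The errors $e_k=\chi_kp_k-\nabla f_2(\tilde x_k)$ tend to zero and have increments $O(h)$. Choose $k_1>k_0+N$ such that, for all $k\ge k_1$,

$$|e_k|\le h\qquad\text{and}\qquad\hat\Phi(\nabla f_2(\tilde x_k))=\hat\Phi(p_k).$$

From time $k_1$ on, the path is a true orbit on $f_2$. Redefine $e_{k_1}=0$. The increments of $e_k$ remain $O(h)$.

**A third coordinate.** Put $\bar w=\hat\alpha+\hat\delta/(1-\beta)$. Define $w_{k_1}=\bar w$ and $w_k-w_{k+1}=\hat\delta(1-\beta^{k+1})$ for $k<k_1$. This is the motion from rest under the constant input $1$.

For $k<k_0$, neither $\tilde x_k$ nor $e_k$ moves. For $k_0\le k<k_1$, we have $w_k-w_{k+1}\ge h/(2\gamma)$. Therefore

$$|\tilde x_i-\tilde x_j|+|e_i-e_j|=O(\gamma)\,|w_i-w_j|\qquad(i,j\le k_1). \tag{10}$$

At the points $X_k=(\tilde x_k,w_k)$, $k\le k_1$, prescribe the gradients $(e_k,0)$ and the values $q_k$ given by $q_{k_1}=0$ and $q_{k+1}-q_k=\langle e_k,\tilde x_{k+1}-\tilde x_k\rangle$. On the half-space $\{w\le\bar w\}$, prescribe zero values and gradients.

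By (10) and the monotonicity of $w_k$,

$$|q_i-q_j-\langle e_j,\tilde x_i-\tilde x_j\rangle|=O(\gamma^2)|w_i-w_j|^2 .$$

Taking $j=k_1$ gives $|e_i|=O(\gamma)(w_i-\bar w)$ and $|q_i|=O(\gamma^2)(w_i-\bar w)^2$. Every point of the half-space is at distance at least $w_i-\bar w$ from $X_i$. So the extension theorem applies to all these data with $M=O(\gamma)$. For small $\gamma_0$,

$$\hat f(x,w)=f_2(x)+\tfrac12w^2+q(x,w)\in\mathcal F_\varepsilon(1).$$

**The orbit.** For $k<k_1$ we have $\nabla\hat f(X_k)=(\chi_kp_k,w_k)$ and $w_k>\hat\alpha$. So the method started at $X_0$ from rest follows the points $X_k$ up to time $k_1$.

After that, it stays in the half-space, where $q$ and its gradient vanish. Indeed, $w$ first keeps decreasing until $w\le\hat\alpha$. In any later excursion above $\hat\alpha$, its upward steps are at most $\hat\delta,\beta\hat\delta,\beta^2\hat\delta,\dots$, so $w\le\bar w$.

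Hence the first two coordinates follow $\tilde x_k$ forever, and their gradients approach $p_k$. Since $|p_k|\ge\frac12\min|u|$,

$$\liminf_k\|\nabla f(\theta_k)\|_\infty\ge\frac{\Gamma\min|u|}3\ge\frac{\gamma_0^2\min|u|}{12}\cdot\frac{\ell\delta}{1-\beta}.$$

Decreasing $c$ if necessary finishes the proof. ∎

## APPENDIX E: Proof of Theorem 3

If the theorem fails, there is a sequence of methods of order $r$ with $\sigma\kappa\to\infty$, none of which has such a cycle. All limits below are along this sequence, and we pass to subsequences freely.

**Step 1: A band on which the method is a double integrator.** Define

$$Z(s)=\frac{(A+LB)(1-s)}{(A+\mu B)(1-s)}.$$

Then $Z(0)=\kappa$ and $Z(1)=1$. The function $Z$ omits $(-\infty,0]$ on the disc $|1-s|\le1$. Indeed, $Z(s)=-t\le0$ would make $1-s$ a zero of $A+\lambda B$ with $\lambda=(L+t\mu)/(1+t)\in[\mu,L]$. In particular $Z>0$ on $[0,1]$.

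Write $Z(s)=\kappa\prod_i(1-s/s_i)^{\pm1}$, with at most $r$ zeros and $r$ poles. Each satisfies $|1-s_i|\ge1+\sigma$, so $|s_i|\ge\sigma$. For $t\in[0,1]$, the distance $|s_i-t|$ is at least $t$ and at least $|s_i|-t$. It is therefore within a factor $2$ of $\max(t,|s_i|)$. So on $[0,1]$, the function $Z$ is within a factor $4^r$ of

$$M(t)=\kappa\prod_i\max(1,t/|s_i|)^{\pm1}.$$

The numbers $|s_i|$ cut $[\sigma,1]$ into at most $2r+1$ intervals. On each of them, $tM(t)$ is a monomial with an integer exponent. The function $tM(t)$ is continuous, equals $\sigma\kappa$ at $t=\sigma$, and is at most $4^r$ at $t=1$. So the images of its decreasing pieces cover $[4^r,\sigma\kappa]$.

Hence there is a subinterval $[t_-,t_+]$ of one piece on which $tM(t)$ stays in $[4^r,\sigma\kappa]$ and falls by a factor of at least $(\sigma\kappa/4^r)^{1/(2r+1)}$. On this subinterval $M(t)$ is proportional to $t^{-p}$ for an integer $2\le p\le r$, which we may take to be fixed. It follows that $t_+/t_-\to\infty$.

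Put $t_*=\sqrt{t_-t_+}$. Then $t_*\to0$ and $t_*/\sigma\to\infty$. Since $1/t_*\le M(t_*)\le\sigma\kappa/t_*$,

$$Z(t_*)\to\infty,\qquad Z(t_*)/\kappa\to0. \tag{11}$$

Each ratio $|s_i|/t_*$ tends to $0$ or $\infty$. So $Z(t_*v)/Z(t_*)\to v^{-p}$ locally uniformly on $\mathbb C\setminus\{0\}$. By Hurwitz's theorem, $v^{-p}$ omits $-1$ on $\operatorname{Re}v>0$. The point $v=e^{i\pi/p}$ then excludes $p\ge3$. Thus $p=2$.

**Step 2: A period that avoids resonance.** The polynomial $A$ has at most $r$ zeros $\zeta$, all nonzero. Apply Dirichlet's simultaneous approximation theorem to the numbers $\lceil1/t_*\rceil\arg\zeta/(2\pi)$. It gives an integer $1\le j\le4^r$ whose product with each of them is within $1/4$ of an integer. So $N=j\lceil1/t_*\rceil$ satisfies $\operatorname{Re}\zeta^N\ge0$ for every $\zeta$.

If $z^N=-1$, the angle between $z$ and $\zeta$ is then at least $\pi/(2N)$, and so

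$$|z-\zeta|\ge\sin\frac\pi{2N}\ge\frac1N. \tag{12}$$

With $h=T/N$, the ratio $h/t_*$ is bounded above and away from zero. Define

$$\ell=\frac{Lh^2}{t_*^2Z(t_*)},\qquad G(v)=\ell\,\frac{B(1-hv)}{A(1-hv)}.$$

By (11), $\ell/L\to0$ and $\ell/\mu\to\infty$. So eventually every member of $\mathcal F_\varepsilon(\ell)$ is $\mu$-strongly convex and $L$-smooth. The identity $L\,(B/A)(1-s)=(Z(s)-1)/(1-Z(s)/\kappa)$ and Step 1 give

$$G(v)\to v^{-2}\qquad\text{locally uniformly on }\mathbb C\setminus\{0\}. \tag{13}$$

It remains to verify (6).

**Step 3, case (a).** Here $\Phi(g_\eta(t))$ is smooth in $(\eta,t)$. Expand it as $\sum_{n\text{ odd}}\hat s_n(\eta)e^{i\nu_nt}$, where $\nu_n=\pi n/T$. The coefficients decay faster than every power of $|n|$, uniformly in $\eta$.

Put $v_n=(1-e^{-i\nu_nh})/h$. Then $|v_n|\le|\nu_n|$, and $v_n\to i\nu_n$ for each $n$. By (12), every $v_n$ is at distance at least $1/T$ from every pole of $G$. By (13), eventually $|G(1)|\le2$ and $G$ has no zero within distance $1/2$ of $1$. Comparing the factors of $G$ at $v_n$ and at $1$ gives

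$$|G(v_n)|\le2\,(1+2|v_n-1|)^r(1+T|v_n-1|)^r=O(|n|^{2r}),$$

uniformly along the sequence.

The real $2N$-periodic sequence

$$x_k^\eta=-\sum_{n\text{ odd}}G(v_n)\hat s_n(\eta)e^{i\nu_nt_k}$$

is continuous in $\eta$, and $\theta_k=x_k^\eta/\ell$ solves (3) with the inputs $s_k$. Moreover,

$$\frac{x^\eta_{k+1}-x^\eta_k}h-V[g_\eta](t_k)=-\sum_{n\text{ odd}}\Big(G(v_n)\frac{e^{i\nu_nh}-1}h-\frac1{i\nu_n}\Big)\hat s_n(\eta)e^{i\nu_nt_k}.$$

Each bracket is $O(|n|^{2r+1})$ and tends to zero by (13). By dominated convergence, the sum tends to zero uniformly in $k$ and $\eta$.

**Step 3, case (b).** Let $\gamma_i$ and $\Lambda_i$ be the quantities of Lemma 3 for the $i$-th average. By (4) and (13),

$$\sum_i\frac{\Lambda_iv}{\gamma_i+\beta_iv}\to1\qquad\text{for }v=1,2.$$

Subtracting the two limits gives

$$\sum_i\frac{\Lambda_i\gamma_i}{(\gamma_i+\beta_i)(\gamma_i+2\beta_i)}\to0,$$

where every term is nonnegative.

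We may assume that each $\gamma_i$ either tends to zero or stays bounded away from zero. For indices of the second kind, the last limit gives $\Lambda_i/\gamma_i\to0$. For indices of the first kind $\beta_i\to1$, so the limit at $v=1$ shows that the sum of their $\Lambda_i$ tends to $1$.

Now add the responses of Lemma 3. Use the first estimate in (7) for indices of the first kind, and the second estimate for the others. The left side of (6) tends to zero uniformly.

In both cases Lemma 2 eventually produces a cycle on a member of $\mathcal F_\varepsilon(\ell)$. This contradicts the choice of the sequence. ∎
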